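# Losing Adam in noisy trees: the noise threshold to second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform random recursive tree is superposed with an independent Erdős–Rényi graph $\mathbb G(n,\lambda/n)$, and the union is observed without labels, with $\lambda$ known. Devroye, Lugosi and Maitra showed that the root has confidence sets of bounded size when $\lambda=o(\log n)$, and asked where this stops being true. We show that it stops at
$$\lambda=\tfrac12\log^2 n-(\log n)^{3/2+o(1)}.$$
More precisely, fix $\varepsilon\in(0,1/2)$. If $\lambda\ge\frac12\log^2n-(\log n)^{3/2-\varepsilon}$, then every set of $n/\log^2n$ vertices computed from the graph misses the root with probability tending to one. If $\lambda\le\frac12\log^2n-(\log n)^{3/2+\varepsilon}$, then for each fixed $K$, the best set of $K$ vertices contains the root with asymptotically the same probability as without noise. The lower bound combines a second moment computation, relative to a non-product reference measure, with a percolation estimate on the oldest vertices.

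## 1 Introduction

Root finding is the problem of locating the first vertex of a randomly grown network from one unlabeled snapshot. For uniform attachment trees, Bubeck, Devroye and Lugosi [4] proved that the root can be captured with probability $1-\delta$ by a set whose size depends on $\delta$ alone. The best such set consists of the most central vertices in the sense of Shah and Zaman [14], see Crane and Xu [5]. Its size is $\exp(\Theta(\sqrt{\log(1/\delta)}))$, by [4] and Addario-Berry, Fontaine, Khanfir, Langevin and Têtu [1].

Crane and Xu [6] introduced a noisy version, in which the edges of an independent $\mathbb G(n,\lambda/n)$ are added to the tree. Devroye, Lugosi and Maitra [9] proved their conjecture that bounded confidence sets survive when $\lambda=o(\log n)$. Their method keeps the vertices of high degree and ranks the vertices of the largest remaining component by centrality. Bhamidi and Sakanaveeti [3] treated constant $\lambda$ by another method. The location of the transition to impossibility is posed as a problem in [9], and we know of no published impossibility result for this model beyond those inherited from the noiseless tree.

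We locate the transition, including the exponent of its second term. The noise allowed in [9] can be increased to almost $\frac12\log^2n$ without any asymptotic loss. However, root finding collapses before $\frac12\log^2 n$ is reached, at a distance $(\log n)^{3/2+o(1)}$ from it. The necessary number of vertices then goes from a constant to more than $n/\log^2n$.

Several ingredients have precedents.

- Our local statistic is a form of belief propagation. Its moments blow up as in the analyses of hidden cliques and communities by Deshpande and Montanari [8] and Hajek, Wu and Xu [11]. Withholding part of the data for a clean-up phase is also a known device [10].
- The last step of our algorithm follows the plan of [9]: filter, take the largest component, and use exchangeability of subtrees.
- Conditioned second moments are standard in planted models [2], and the freedom to choose the reference measure goes back to Sibson [15]. Sums over trees containing a target vertex appear in the bounds of Sohn and Wein [16] for low-degree estimators. Our bound applies to all estimators.
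- A shift of a critical point away from its annealed value is familiar from pinning models [7].

For other trees planted in sparse random graphs, see [13].

### 1.1 Model definition and main results

**Definition 1.1.** In the uniform random recursive tree (URRT) $T=\mathcal T_n$ on $[n]$, each vertex $v\ge2$ chooses its parent uniformly in $[v-1]$, independently. The root is vertex $1$. Let $G$ be an independent copy of $\mathbb G(n,p)$, with $p=\lambda/n$. The statistician knows $\lambda$ and observes $H=T\cup G$ after a uniformly random relabeling. We write $P_n(K,\lambda)$ for the largest probability with which a set of at most $K$ vertices, chosen from this observation, can contain the root.

The statistician may add noise, so $P_n(K,\lambda)$ is nonincreasing in $\lambda$. Our main result is the following lower bound.

**Theorem 1.2.** *Fix $\varepsilon>0$. If $\lambda\ge\frac12\log^2n-(\log n)^{3/2-\varepsilon}$, then $P_n(n/\log^2n,\lambda)\to0$.*

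The exponent $3/2$ cannot be increased.

**Theorem 1.3.** *Fix $\varepsilon\in(0,1/2)$ and $K\ge1$. If $\lambda\le\frac12\log^2n-(\log n)^{3/2+\varepsilon}$, then $P_n(K,\lambda)-P_n(K,0)\to0$.*

**Remark 1.4 (Size of the confidence set).** By [1, Theorem 1.1], there is a constant $C$ such that $P_n(K,0)\ge1-\delta$ for all $n$ whenever $K\ge C\exp(C\sqrt{\log(1/\delta)})$. The same size therefore suffices asymptotically throughout the range of Theorem 1.3. The size obtained in [9] is $O(\log(1/\delta)/\delta)$.

**Remark 1.5 (Heavier noise).** For $\lambda\ge(\frac12+\varepsilon)\log^2n$, the proof of Theorem 1.2 gives $P_n(K,\lambda)\le C_\varepsilon\sqrt{K/n}$. Confidence sets then need linear size.

We now outline the proofs informally. Call $\log(n/v)$ the age of $v$. The likelihood ratio between the neighborhood of a vertex of age $t$ and pure noise has second moment close to $(1-t^2/2\lambda)^{-2}$. This diverges at $\tau=\sqrt{2\lambda}$, and $\tau$ equals the age of the root when $\lambda=\frac12\log^2n$.

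The correction has a different source. A vertex of age $\tau-u$ can be recognized with a false alarm probability of about $u/\log n$. A vertex has about $u$ children in an age window of length $u$. The product of these two numbers crosses one at $u=\sqrt{\log n}$, and moving $\tau$ by this amount moves $\lambda$ by about $(\log n)^{3/2}$.

For the lower bound, we expand a second moment according to the subtree that two candidate histories share at the root. When $\tau<\log n$, large shared subtrees carry a huge weight. From the viewpoint of one history, the edges of the other are noise, and they trigger false alarms at most of the early shared vertices. Such a pattern does not occur in the true model, because false alarms do not percolate in an age window much shorter than $\sqrt{\log n}$. Excluding the pattern removes the large terms.

**Notation.** We write $h=\log n$, $\ell=\log h$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The subtree of $T$ on $[m]$ is $\mathcal T_m$, and $T_v$ consists of $v$ and its descendants. The $j$-th elementary symmetric polynomial of $1,\frac12,\dots,\frac1{m-1}$ is $e_j(m)$. Constants $c,C>0$ may depend on the fixed parameters, and $n$ is always large. "With high probability" is abbreviated to w.h.p.

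**Organization of the rest of the paper.** Section 2 constructs a local statistic used in both proofs. Theorem 1.2 is proved in Section 3 and Theorem 1.3 in Section 4. Section 5 lists what remains open.

## 2 Preliminary results

In this section $\eta\in(0,1/20)$ is fixed, $\kappa\in[1/2,1]$, and $\tau=\sqrt{2\lambda}\in[h/2,h]$. All estimates are uniform in $\kappa$ and $\lambda$. Put
$$X=h^{1/2-\eta},\qquad D=\lceil X\rceil,\qquad t_1=\tau(1-1/X),\qquad S=\exp(h^{1/2-\eta/2}).$$
Let $H_\kappa$ be the multigraph formed by $G$ and by the edges of $T$, each of the latter being kept independently with probability $\kappa$.

### 2.1 Coupling with branching processes

**Definition 2.1 (Ideal trees).** A node with position $y\in(0,n]$ has label $\lceil y\rceil$ and age $\kappa\log(n/y)$. It independently produces:

1. a Poisson$(\lambda)$ number of *noise* offspring, with independent uniform positions in $(0,n]$;
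2. *downward* offspring, whose ages form a unit-rate Poisson process between $0$ and its own age;
3. if it is itself a noise or upward offspring, then with probability $\kappa$ one *upward* offspring, with uniform position in $(0,y)$.

The *cluster* of a noise offspring consists of that node and the nodes obtained from it by iterating rules 2 and 3. If a node in a cluster gets more than $\sqrt h$ offspring from these two rules, those offspring are deleted. Let $\mathbf P_a$ be the tree generated by a root of age $a$, and $\mathbf B$ the tree generated by a noise offspring. The corresponding expectations are $\mathbb E_a$ and $\mathbb E_{\mathbf B}$.

We need a coupling that can be applied many times in succession. We reveal $H_\kappa$ by queries, maintaining a set $\Gamma$ of *touched* vertices, which starts as an arbitrary deterministic set. A query at $w\in\Gamma$ is of one of three kinds. It asks for the parent of $w$ in $H_\kappa$, if any; or whether a given vertex is a child of $w$ in $H_\kappa$; or whether a given vertex is a neighbor of $w$ in $G$. Every vertex found is added to $\Gamma$.

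**Lemma 2.2 (Exploration).** *Suppose that, after some queries, $|\Gamma|\le e^{\sqrt h}$, and that no query of the last two kinds has been made at $u\in\Gamma$. Let $a\ge0$ satisfy $y:=ne^{-a/\kappa}\ge\max(u,e^{2\sqrt h})$. Consider the non-backtracking walks from $u$ of length at most $D+1$ whose first step leaves $\Gamma$, either along an edge of $G$ or to a child with label larger than $y$.*

*There is a randomized procedure that makes queries only at $u$ and at newly touched vertices, touches at most $S$ new vertices, and outputs a copy of $\mathbf P_a$ independent of the past. With conditional probability at least $1-h^{-10}$ it succeeds, and then:*

- *the tree of these walks is isomorphic to $\mathbf P_a$ cut at depth $D+1$;*
- *the walks end at distinct vertices, whose labels, except for $u$, are at least $\min(y,ne^{-\sqrt h})$.*

*Proof.* First consider the ideal tree without deletions, up to depth $D+1$. The largest age in a cluster is stochastically dominated by a sum of $D+2$ standard exponentials. It exceeds $\sqrt h/10$ with probability at most $2^{D+2}e^{-\sqrt h/20}$. A node of age at most $\sqrt h/10$ triggers a deletion with probability at most $e^{-c\sqrt h}$.

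Nodes of age at most $h$ have at most $h^2$ offspring on average. So the expected number of nodes with no predecessor older than $h$ is at most $h^{2D+4}=S^{o(1)}$. Hence, with probability $1-o(h^{-10})$, there are at most $S$ nodes, no deletion occurs, and all labels are at least $\min(y,ne^{-\sqrt h})\ge e^{2\sqrt h}$.

Now explore $H_\kappa$ breadth first. At $u$, query the permitted first steps. At each later vertex $w$ of depth at most $D$, query all unknown incident edges. Declare failure if a touched vertex is found again, if the exploration disagrees with the ideal tree, or if the size or label bound would be violated. At most $g=2e^{\sqrt h}$ vertices are ever touched.

Given the answers so far, the unrevealed parent choices and noise edges are independent. A vertex $w'$ whose parent is unrevealed is only known to avoid at most $g$ possible parents. Thus an untouched $w'>w$ is a child of $w$ with probability $\kappa/(w'-1)+O(g/w'^2)$. In the ideal tree, the number of downward offspring with label $w'$ is Poisson with mean $\kappa\log\frac{w'}{w'-1}$. If the parent of $w$ is unknown, its law is within $O(g/w)$ of rule 3 in total variation. A touched vertex is found again with probability $O(g/w+gp)$.

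Poisson approximation therefore couples each step with error $O(ge^{-2\sqrt h}+gp+np^2)=O(e^{-\sqrt h})$. Positions are sampled given the labels. There are at most $S+1$ steps. The rest of $\mathbf P_a$, also in case of failure, is generated with auxiliary randomness. ∎

### 2.2 A local statistic and its moments

For a rooted tree and $t\in[0,t_1]$, define $L_0(t)=1$ and
$$x_d(t)=\frac1\lambda\int_0^tL_d(s)\,ds,\qquad L_{d+1}(t)=\frac{e^{-t}}{z_{d+1}(t)}\prod_w\big(1+x_d^w(t)\big).$$
Here $w$ ranges over the offspring of the root, and $x_d^w$ is computed in the subtree of $w$. The constant $z_{d+1}(t)$ is chosen so that $\mathbb E_{\mathbf B}L_{d+1}(t)=1$. Set
$$L=L_D(t_1),\qquad \bar L=\min(L,X^{3+2\eta}).$$
Both are nondecreasing functions of the tree and depend only on its first $D$ generations.

**Proposition 2.3.**

1. *$\mathbb E_{\mathbf B}L^2\le CX^2$ and $\mathbb E_0L\le1$. Also, $\mathbb E_aL\le CX\tau/(\tau-a)$ for $a\le t_1$.*
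2. *$\mathbb E_a\bar L\ge cX^2$ for $a\ge t_1$.*
3. *For the tree $\mathbf P_{t_1}$, we have $L\ge X^{1-\eta}$ w.h.p.*

*Proof.* Let $\beta=1+\ell/\sqrt h$, $\theta=2+\eta$ and $X(t)=\tau/(\tau-t)$. Note that $X(t_1)=X$ and $X^\theta=o(h)$. The functions
$$\Phi_\pm(s,t)=-2\log(1-\beta^{\pm1}st/\tau^2),\qquad s,t\le t_1,$$
satisfy
$$\Phi_\pm(s,t)=\frac{\beta^{\pm1}}\lambda\int_0^s\!\!\int_0^te^{\Phi_\pm},\qquad e^{\Phi_+(s,t)}\le2X(s)X(t).\tag{2.1}$$
The inequality uses $\beta-1=o(1/X)$. We also use $\int_0^{t_1}X(t)^{1+\eta}dt\le ChX^\eta$, and the identity $\mathbb E\prod(1+f)=\exp\int f\,d\mu$ for a Poisson process of intensity $\mu$.

*Step 1: clusters.* We prove by induction on $d$ that, for the subtree of any node in a cluster, conditionally on the cluster,
$$\mathbb EL_d(t)\le\beta,\qquad \mathbb EL_d(s)L_d(t)\le\beta e^{\Phi_+(s,t)},\qquad \mathbb EL_d(t)^\theta\le2e^{\theta(\theta-1)\Phi_+(t,t)/2}.\tag{2.2}$$
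This is clear for $d=0$. By (2.1) and Minkowski's inequality, (2.2) implies
$$\mathbb Ex_d(t)\le C/h,\qquad \lambda\mathbb Ex_d(s)x_d(t)\le\Phi_+(s,t),\qquad \lambda\mathbb Ex_d(t)^\theta\le C(X^\theta/h)^\eta=o(1).\tag{2.3}$$

Write $L_{d+1}=L^\circ\xi/z_{d+1}$. Here $L^\circ(t)$ is $e^{-t}$ times the product over noise offspring, and $\xi(t)\ge1$ is the product over the other offspring. The two factors are conditionally independent. Since $(1+x)^\theta\le1+\theta x+\frac{\theta(\theta-1)}2x^2+x^\theta$ for $x\ge0$, we get
$$\mathbb EL^\circ(t)=1,\qquad \mathbb EL^\circ(s)L^\circ(t)\le e^{\Phi_+(s,t)},\qquad \mathbb EL^\circ(t)^\theta\le e^{\theta(\theta-1)\Phi_+(t,t)/2+o(1)},$$
and $\mathbb E\xi(t_1)^\theta\le(1+C/h)^{\sqrt h}\le\beta$. In particular $z_{d+1}(t)=\mathbb E_{\mathbf B}\xi(t)\in[1,\beta]$, and (2.2) follows for $d+1$.

*Step 2: means for $\mathbf P_a$.* For $a,t\le t_1$, let $g_d(a,t)=\int_0^a\mathbb E_sx_d(t)\,ds$. Then $\mathbb E_aL_{d+1}(t)=e^{g_d(a,t)}/z_{d+1}(t)$. Consequently $g_0(a,t)=at/\lambda$ and
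$$\frac1{\beta\lambda}\int_0^a\!\!\int_0^te^{g_d}\le g_{d+1}(a,t)\le\frac1\lambda\int_0^a\!\!\int_0^te^{g_d}.$$
It follows that $g_d\le\Phi_+$. Together with (2.2), this proves part 1.

Also, $g_{D-1}$ dominates the $D$-th iterate, started from zero, of the integral equation for $\Phi_-$. That iterate is a power series in $\rho=at/(\beta\tau^2)$ with nonnegative coefficients. By induction it agrees with $\Phi_-=2\sum_i\rho^i/i$ up to order $D$. At $a=t=t_1$ we have $\rho\ge1-3/X$, so
$$g_{D-1}(t_1,t_1)\ge2\log X-6,\qquad \mathbb E_{t_1}L\ge cX^2.\tag{2.4}$$

*Step 3: a higher moment.* We claim that, for $a,t\le t_1$,
$$\mathbb E_aL_d(t)^{1+\eta}\le\exp\Big(1+\tfrac{\eta(1+\eta)}2\Phi_+(t,t)+(1+\eta)\Phi_+(a,t)\Big).\tag{2.5}$$
This holds for $d=0$. If it holds for $d$, the $(1+\eta)$-norm of $L_d(t)$ under $\mathbb E_a$ is at most $CX(a)X(t)^{1+\eta}$. That of $x_d(t_1)$ is then at most $CX(a)X^\eta/h$. Hence
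$$\int_0^{t_1}\mathbb E_ax_d(t_1)^{1+\eta}da\le C(X^\theta/h)^\eta\le1.\tag{2.6}$$
Now use $(1+x)^{1+\eta}\le1+(1+\eta)x+\min\big(\frac{\eta(1+\eta)}2x^2,\,x^{1+\eta}\big)$. Take the first term of the minimum for noise offspring and the second for downward offspring. This gives (2.5) for $d+1$.

By (2.5),
$$\mathbb E_{t_1}(L-\bar L)\le CX^{(1+\eta)(2+\eta)-\eta(3+2\eta)}=o(X^2).$$
Part 2 follows from (2.4), since $\mathbf P_a$ contains a copy of $\mathbf P_{t_1}$ when $a\ge t_1$.

*Step 4: typical values.* For $\mathbf P_{t_1}$, the variable $\log L$ is a shifted compound Poisson sum of terms $\log(1+x)$. We have
$$\log(1+x)\ge x-\min(x^2/2,\,x^{1+\eta}),\qquad \log^2(1+x)\le\min(x^2,\,x^{1+\eta}).$$
By (2.3), (2.4) and (2.6), the mean of $\log L$ is at least
$$g_{D-1}(t_1,t_1)-\tfrac12\Phi_+(t_1,t_1)-1-\log\beta\ge\log X-C,$$
and its variance is $O(\log X)$. Chebyshev's inequality gives part 3. ∎

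## 3 Impossibility of root finding

In this section we prove Theorem 1.2. By monotonicity, we may assume that $\varepsilon<1/10$ and $\lambda=\frac12h^2-h^{3/2-\varepsilon}$. Then $0<h-\tau=O(h^{1/2-\varepsilon})$. We use Section 2 with $\kappa=1$ and $\eta=\varepsilon/16$, and set
$$\alpha=\varepsilon/4,\qquad \delta=h^{1/2-\varepsilon/2},\qquad M=\lfloor e^\delta\rfloor,\qquad k_0=\lfloor h^{1/2+\varepsilon}\rfloor.$$

### 3.1 Decoys do not percolate

**Definition 3.1.** For $u\le M$, evaluate $L$ on the tree of non-backtracking walks in $H$ from $u$ whose first step is an edge of $G$. Call $u$ a *decoy* if the value is at least $X^{1-\eta}$. Let $\mathcal G$ be the event that, in every subtree of $\mathcal T_M$ containing the root, the proportion of decoys is less than $1-\alpha$.

**Lemma 3.2.** *$\mathbb P(\mathcal G)\to1$.*

*Proof.* Start with $\Gamma=[M]$ and reveal $\mathcal T_M$. Apply Lemma 2.2 with $a=0$ to $u=1,\dots,M$ in turn. This is allowed because $M(S+1)\le e^{\sqrt h}$. Mark $u$ if its procedure fails or its ideal tree has $L\ge X^{1-\eta}$. Since $\mathbb E_0L\le1$, each vertex is marked with conditional probability at most $q=h^{-1/2+\varepsilon/8}$.

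An unmarked $u$ can be a decoy only if it has a $G$-neighbor $w$ touched before its turn. The pair $\{u,w\}$ is still unqueried in $G$ when $w$ becomes touched. So this happens for some $u$ with probability at most $Me^{\sqrt h}p=o(1)$.

The expected number of $j$-vertex subtrees of $\mathcal T_M$ containing the root is $(j-1)!\,e_{j-1}(M)\le(\delta+1)^j$. Therefore
$$\mathbb P(\mathcal G^c)\le o(1)+\sum_{j\ge1}\big(2(\delta+1)q^{1-\alpha}\big)^j=o(1),$$
because $\delta q^{1-\alpha}\le h^{-\varepsilon/4}$. ∎

### 3.2 Reference measures

We now work on the relabeled vertex set $V$. A *history* $\omega$ is an ordering of $V$ together with a tree $T$ in which every vertex except the first has exactly one earlier neighbor. All histories are equally likely. Let $\mathbb P^v$ be their law given that the root is $v$.

Let $Q$ be the law of $\mathbb G(n,p)$ on $V$. For an edge set $F$, put $\Lambda_F(H)=p^{-|F|}\mathbf 1\{F\subseteq H\}$. Given $\omega$, the observed graph has density $\Lambda_T$ with respect to $Q$.

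Let $A$ be a tree on $k$ vertices of $V$, rooted at $v$. Write $W=V\setminus V(A)$, $m=n-k$, and
$$\mu(A)=\mathbb P^v(A\subseteq T),\qquad f_A=\mathbb E^v\big[\Lambda_{T[W]}\mid A\subseteq T\big].$$
To compute these, define for any $W'\subseteq V$ of size $m'$
$$Z(W')=\sum_\pi\ \sum_{1\le\nu_1\le\dots\le\nu_{m'}\le k}\ \prod_{i=1}^{m'}(\nu_i+d_i/p).$$
Here $\pi$ ranges over orderings of $W'$, and $d_i$ counts the $H$-neighbors of the $i$-th vertex among the earlier ones. The numbers $\nu_i+i-1$ run over all $m'$-subsets of $[m'+k-1]$, so
$$z(m'):=\mathbb E_QZ(W')=m'!\,(m'+k-1)!\,e_{k-1}(m'+k).\tag{3.1}$$

A history with root $v$ and $A\subseteq T$ is specified by:

- an increasing ordering of $A$, that is, one in which parents precede children;
- an ordering $\pi$ of $W$;
- the number $\nu_i$ of vertices of $A$ preceding the $i$-th vertex of $W$, for each $i$;
- one of $\nu_i+i-1$ possible parents for that vertex.

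If $\mathrm{ord}(A)$ is the number of increasing orderings of $A$, this gives
$$\mu(A)=\frac{\mathrm{ord}(A)\,e_{k-1}(n)}{(n-1)_{k-1}},\qquad f_A=\frac{Z(W)}{z(m)}.\tag{3.2}$$
It also shows that, given $A\subseteq T$, the ordering of $A$ is uniform among the increasing orderings. Moreover, it is independent of $T[W]$ and of the set of birth times of $V(A)$.

The measure $Q$ cannot serve as a reference, since the number of edges already separates it from the model. The next proposition provides a substitute that does not know where $A$ is.

**Proposition 3.3.** *Let $\lambda\ge h^2/4$. For each $k\le n$ there is a positive nondecreasing function $R_k$ of the graph, with $\mathbb E_QR_k=1$, such that $\mathbb E_Q[f_A^3/R_k^2]\le\chi_k^2$ for all $v$ and all $k$-vertex trees $A$ rooted at $v$. Here*
$$\chi_k=\begin{cases}\exp\big(Ck(h^{-2/3}+\sqrt{k/n})\big),&k\le n/\ell,\\ (e\ell)^k,&k>n/\ell.\end{cases}$$

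*Proof.* For $k>n/\ell$, let $R_k$ be the average of $Z(W')/z(m)$ over all $m$-sets $W'$. Then $f_A/R_k\le\binom nk\le(e\ell)^k$, which suffices.

For $k\le n/\ell$, let $R_k=Z(V)/z(n)$ and $\vartheta=h^{-2/3}+\sqrt{k/n}$. Let $\mathcal J$ be the set of integer vectors $(j_u)_{u\in V(A)}$ with entries in $[\vartheta m,m]$.

Take a term $(\pi,\nu)$ of $Z(W)$ and an element of $\mathcal J$. Insert each $u\in V(A)$ just after the $j_u$-th vertex of $\pi$, breaking ties in a fixed way, and give it the value $\nu_{j_u}$. This produces a term of $Z(V)$, and different choices produce different terms. The new term is at least
$$\prod_u(1+d_u''/p)\prod_{i=1}^m\big(\nu_i+(d_i+d_i')/p\big).$$
Here $d''_u$ counts the neighbors of $u$ among the first $j_u$ vertices of $\pi$. The variable $d_i'$ counts the neighbors of the $i$-th vertex among the $r_i=|\{u:j_u<i\}|$ vertices inserted before it. Under $Q$, all the $d_i,d_i',d''_u$ are independent binomials.

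Hölder's inequality gives $(\sum a)^3/(\sum b)^2\le\sum a^3/b^2$ for positive terms. Hence
$$\mathbb E_Q\frac{Z(W)^3}{Z(V)^2}\le\frac1{|\mathcal J|^3}\sum_{\pi,\nu,(j_u)}\ \prod_u\mathbb E\frac1{(1+d_u''/p)^2}\ \prod_i\mathbb E\frac{(\nu_i+d_i/p)^3}{(\nu_i+(d_i+d_i')/p)^2}.\tag{3.3}$$

For $d\sim\mathrm{Bin}(j,p)$ we have $\mathbb E[1/((d+1)\cdots(d+r))]\le((j+1)p)^{-r}$. For $d\ge1$,
$$\frac1{d^2}\le\frac1{(d+1)(d+2)}+\frac{20}{(d+1)(d+2)(d+3)}.$$
Since $j_up\ge ch^{4/3}$, the factor of $u$ in (3.3) is at most
$$e^{-j_up}+j_u^{-2}\Big(1+\frac{20}{j_up}\Big)\le j_u^{-2}e^{C\vartheta}.$$

For the factor of $i$, put $y=p\nu_i+d_i+d_i'$ and use
$$\frac{(y-d_i')^3}{y^2}\le y-3d_i'+\frac{3d_i'^2}{d_i+1}.$$
That factor is thus at most
$$\nu_i+i-1-2r_i+\frac{3r_i}{ip}+\frac{3r_i^2}i\le(\nu_i+i-1)\exp\Big(-\frac{2r_i}i+\frac{Cr_i(k+1/p)}{i^2}\Big).$$
As $(k+1/p)/j_u=O(\vartheta)$, the product of the exponentials over $i$ is at most $\prod_u(j_u/m)^2e^{C\vartheta}$.

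The powers of $j_u$ cancel. Since $|\mathcal J|\ge((1-\vartheta)m)^k$, the right side of (3.3) is at most $z(m)n^{-4k}e^{C\vartheta k}$.

Finally, $e_j(N)/\binom{N-1}j$ is nonincreasing in $N$, being the mean product over a random $j$-subset of $\{1,\frac12,\dots,\frac1{N-1}\}$. So (3.1) yields $z(n)/z(m)\le n^{2k}e^{Ck^2/n}$. Multiplying the previous bound by $z(n)^2/z(m)^3$ completes the proof. ∎

### 3.3 Two histories with a common subtree

Fix $v$ and define
$$w_k=p^{-(k-1)}\sum_A\mu(A)^2,$$
where the sum is over $k$-vertex trees rooted at $v$. By (3.2), we must count trees with two increasing orderings. Such trees are studied in [12], and the count we need is short.

There are $(n-1)_{k-1}$ choices for the first ordering $u_1=v,u_2,\dots,u_k$. Build the second by inserting $u_2,\dots,u_k$ in turn. If $u_i$ is placed after exactly $r\in[i-1]$ of the vertices $u_1,\dots,u_{i-1}$, it has $r$ possible parents. The total is $(n-1)_{k-1}\prod_{i=2}^k\binom i2$, and therefore
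$$w_k=k\left(\frac{(k-1)!\,e_{k-1}(n)}{\tau^{k-1}}\right)^2\frac{n^k}{(n)_k}.\tag{3.4}$$

Let $\hat{\mathbb P}_k$ be the law of the following experiment. Choose a $k$-vertex tree $A$ with probability proportional to $\mu(A)^2$. Given $A$, draw independent histories $\omega,\omega'$ rooted at $v$, conditioned on their trees $T,T'$ containing $A$. Draw $G'\sim Q$ independently.

For $u\in V(A)$, evaluate $L$ on the tree of non-backtracking walks in $G'\cup T'$ from $u$ whose first step leaves $V(A)$. Call $u$ *loud* if the value is at least $X^{1-\eta}$. Put $a=\alpha/4$ and $j=\lfloor ak\delta/(14h)\rfloor$, and define two events:

- $\mathcal E_1$: fewer than $j$ vertices of $A$ are among the first $M$ vertices of $\omega$.
- $\mathcal E_2$: among the first $j$ vertices of $A$ in $\omega$, fewer than $(1-\alpha)j$ are loud.

**Proposition 3.4.** *For $k_0<k\le e^{\delta/2}$, we have $\hat{\mathbb P}_k(\mathcal E_1)+\hat{\mathbb P}_k(\mathcal E_2)\le e^{-ck\delta/h}$.*

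*Proof.* In this range $k\delta/h\ge h^{\varepsilon/2}$, which tends to infinity.

*Step 1: birth times.* Let $Y$ count the non-root vertices of $A$ born by time $M$, in either history. The set of non-root birth times $t$ has probability proportional to $\prod1/(t-1)$. So $\hat{\mathbb P}_k(Y=y)$ is proportional to $e_y(M)e'_{k-1-y}$, where the $e'_r$ are the elementary symmetric polynomials of $1/M,\dots,1/(n-1)$. For $y<k$ and $r\ge1$,
$$(y+1)e_{y+1}(M)\ge e_y(M)\sum_{i=y+1}^{M-1}\frac1i\ge\frac\delta3e_y(M),\qquad re'_r\le he'_{r-1}.$$
Thus $\hat{\mathbb P}_k(Y=y+1)\ge2\hat{\mathbb P}_k(Y=y)$ whenever $y+1\le k\delta/(7h)$. It follows that
$$\hat{\mathbb P}_k(Y\le j/a)\le e^{-ck\delta/h}.\tag{3.5}$$
This bounds the probability of $\mathcal E_1$.

*Step 2: most early vertices of $\omega$ are early in $\omega'$.* List $A$ as $u_1,\dots,u_k$ in the order of $\omega$. By the count leading to (3.4), the order of $A$ in $\omega'$ is generated by independent insertions. The vertex $u_i$ is placed after exactly $r$ previous vertices with probability $r/\binom i2$.

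Follow the vertex whose $\omega'$-rank among $u_1,\dots,u_j$ is $\rho_j=\lfloor(1-\alpha/2)j\rfloor$. Let $\rho_i$ be its rank among $u_1,\dots,u_i$. At step $i$ the rank increases by one with probability $\rho_{i-1}(\rho_{i-1}-1)/(i(i-1))$, and otherwise stays the same.

Define $b(i)$ by $1/b(i)=1/i+a/j$. While $\rho_{i-1}\le b(i-1)$, the probability of an increase is at most
$$\frac{b(i-1)b(i)}{i(i-1)}=b(i)-b(i-1).$$
Until $\rho$ first exceeds $b$, its increments are therefore dominated by independent Bernoulli variables with these means, whose sum is at most $j/a$. Also $b(j)-\rho_j\ge\alpha j/4$. By the maximal form of Bernstein's inequality, $\rho_k\le b(k)\le j/a$ with probability at least $1-e^{-cj}$.

Combine this with (3.5) for $\omega'$. Outside an event of probability $e^{-cj}$, at least $\rho_j$ of $u_1,\dots,u_j$ are born by time $M$ in $\omega'$.

*Step 3: most of these vertices are loud.* Condition on $A$, its two orderings, and its birth times in $\omega'$. Label $V$ by birth times in $\omega'$. Then $T'$ is a URRT conditioned on the parents of the vertices of $A$. We are in the setting of Lemma 2.2, with $\Gamma=V(A)$.

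Apply that lemma with age $t_1$ to $\rho_j$ of the vertices from Step 2, in turn. This is allowed because $ne^{-t_1}\ge e^{\tau/X}\ge e^{2\sqrt h}\ge M$ and $k+jS\le e^{\sqrt h}$. By Proposition 2.3(3), each procedure certifies that its vertex is loud with conditional probability $1-o(1)$. The probability that more than $\alpha j/4$ of them do not is at most $2^jo(1)^{\alpha j/4}\le e^{-j}$. Since $\rho_j-\alpha j/4\ge(1-\alpha)j$, this bounds the probability of $\mathcal E_2$. ∎

### 3.4 The truncated second moment

*Proof of Theorem 1.2.* Let $g(\omega,H)=\mathbb P(\mathcal G\mid\omega,H)$ and $f_v(H)=\mathbb E^v[\Lambda_T(H)g(\omega,H)]$. Put
$$R=\sum_{k=1}^n\gamma_kR_k,\qquad \gamma_k=\frac{\mathbf 1\{k\le k_0\}}{2k_0}+\frac1{2k(k+1)}.$$
Then $R$ is nondecreasing and $\mathbb E_QR\le1$. For any rule $\mathcal K$ with $|\mathcal K(H)|\le K$, the Cauchy–Schwarz inequality gives
$$\mathbb P(\text{root}\in\mathcal K,\ \mathcal G)=\frac1n\sum_v\mathbb E_Q\big[\mathbf 1\{v\in\mathcal K\}f_v\big]\le\Big(\frac Kn\max_v\mathbb E_Q\frac{f_v^2}R\Big)^{1/2}.\tag{3.6}$$
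By Lemma 3.2, it suffices to show that $\mathbb E_Q[f_v^2/R]=o(h^2)$.

*Step 1: one pair of histories.* Expand $f_v^2$ as an average over pairs $\omega,\omega'$, and bound $g(\omega',H)$ by one. Let $A$ be the component of $v$ in $T\cap T'$, and let $k$ be its size. Put $F=T[W]$ and $F'=T'[W]$. Let $E$ be the set of edges of $T\cup T'$ that meet $V(A)$. The only edges of $E$ common to both trees are those of $A$. Hence
$$\mathbb E_Q\Big[\Lambda_T\Lambda_{T'}\frac{g(\omega,H)}{R(H)}\Big]=p^{-(k-1)}\,\mathbb E_Q\Big[\Lambda_F\Lambda_{F'}\frac{g(\omega,H\cup E)}{R(H\cup E)}\Big].\tag{3.7}$$

Given the history $\omega$ and the observed graph $H\cup E$, the noise graph contains all observed edges outside $T$. It also contains each edge of $T$ independently with probability $p$. For the edges of $T\cap E$, we may use their presence in $H$ to make these independent choices, since those indicators are independent of $H\cup E$.

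With this realization, every edge of $H\cup T'$ that leaves $V(A)$ is a noise edge. Moreover, $H\cup T'\subseteq H\cup E$ whenever $\Lambda_{F'}\ne0$. So if a vertex of $A$ is loud in $H\cup T'$ and is born by time $M$ in $\omega$, then it is a decoy.

The first $j$ vertices of $A$ in $\omega$ form a subtree containing the root. For $k_0<k\le e^{\delta/2}$, the event $\mathcal G$ therefore forces $\mathcal E_1\cup\mathcal E_2$, with loudness evaluated in $H\cup T'$. Since $R(H\cup E)\ge\gamma_kR_k(H)$, the quantity (3.7) is at most
$$\gamma_k^{-1}p^{-(k-1)}\,\mathbb E_Q\big[\Lambda_F\Lambda_{F'}(\mathbf 1_{\mathcal E_1}+\mathbf 1_{\mathcal E_2})/R_k\big].\tag{3.8}$$
For the other values of $k$, the same bound holds with the sum of indicators replaced by one.

*Step 2: summing over pairs.* For each $A$, we now sum (3.8) over all pairs of histories whose trees contain $A$. This only adds terms.

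The event $\mathcal E_2$ depends on $\omega$ only through the ordering of $A$, which is independent of $F$. In that term, $\Lambda_F$ therefore averages to $f_A$. Weighting $Q$ by $\Lambda_{F'}$ gives $H$ the law of $G'\cup F'$. Then $H\cup T'=G'\cup T'$, and $H$ has density $f_A$ given $A$. By Cauchy–Schwarz and Proposition 3.3, the trees of size $k$ contribute at most
$$\gamma_k^{-1}w_k\,\hat{\mathbb E}_k\Big[\mathbf 1_{\mathcal E_2}\frac{f_A}{R_k}(G'\cup F')\Big]\le\gamma_k^{-1}w_k\chi_k\,\hat{\mathbb P}_k(\mathcal E_2)^{1/2}.$$
For $\mathcal E_1$, average over $\omega'$ first and argue in the same way. Proposition 3.4 now gives
$$\mathbb E_Q\frac{f_v^2}R\le2\sum_{k=1}^n\gamma_k^{-1}w_k\chi_k\exp\Big(-\frac{ck\delta}h\mathbf 1\{k_0<k\le e^{\delta/2}\}\Big).\tag{3.9}$$

*Step 3: evaluating the sum.* In (3.4), use $n^k/(n)_k\le e^{k^2/n}$ and $i!\,e_i(n)\le(h+1)^i$. For $k\le e^{\delta/2}$ this gives
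$$w_k\chi_k\le k\exp(Ckh^{-1/2-\varepsilon}).$$
The terms with $k\le k_0$ thus contribute $O(k_0^3)=o(h^2)$. The terms with $k_0<k\le e^{\delta/2}$ contribute $o(1)$, because $\delta/h=h^{-1/2-\varepsilon/2}$ and $k_0\delta/h\sim h^{\varepsilon/2}$.

For $k>e^{\delta/2}$, put $i=k-1$ and $b=2+\log(nh/i)\le h$. For every $x>0$,
$$x^ie_i(n)\le\prod_{r=1}^{n-1}(1+x/r)\le\exp\big(x+x\log(1+n/x)\big).$$
Taking $x=i/b$ yields $i!\,e_i(n)\le i!\,(eb/i)^i\le3kb^i$.

If $k\le n/\ell$, then $b/\tau\le1-(1-o(1))(\log k)/h$, while $\chi_ke^{k^2/n}=\exp(o(k(\log k)/h))$. The $k$-th term of (3.9) is then at most $k^{-k/h}$. If $k>n/\ell$, then $b=O(\ell)$ and the term is at most $(C\ell^3/h^2)^{k-1}$. Both ranges contribute $o(1)$. ∎

*Proof of Remark 1.5.* By monotonicity, take $\lambda=(\frac12+\varepsilon)h^2$. Repeat the argument with $g=1$ and $\gamma_k=1/(k(k+1))$, without the events $\mathcal E_1,\mathcal E_2$. For $k\le n/\ell$ we now have $w_k\chi_k\le Ck(1+\varepsilon)^{-k}$. Larger $k$ are treated as above. Thus $\mathbb E_Q[f_v^2/R]=O(1)$, and (3.6) applies without $\mathcal G$. ∎

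## 4 Root finding below the threshold

In this section we prove Theorem 1.3. By monotonicity, we may assume that $\varepsilon<1/10$ and $\lambda=\frac12h^2-h^{3/2+\varepsilon}$. Set
$$\eta=\varepsilon/4,\quad J=\lceil1/\varepsilon\rceil+2,\quad \Delta=h^{1/2+\varepsilon/2},\quad \kappa=1-J\Delta/h,\quad r=\lceil h^\varepsilon/4\rceil,\quad s=h^{1/2+\varepsilon}.$$
We use Section 2 with $\kappa\lambda$ in place of $\lambda$, so that $\tau=\sqrt{2\kappa\lambda}$. Let $t_2=t_1+\Delta$ and
$$N=\lfloor ne^{-t_1/\kappa}\rfloor,\qquad n_i=\lfloor ne^{-t_2/\kappa-i\Delta}\rfloor\quad(0\le i\le J),\qquad m=\lfloor e^{s/10}\rfloor.$$
Then $N$ and all the $n_i$ are $e^{(1+o(1))s}$.

### 4.1 Filtering

Color the observed edges independently. Each of the colors $1,\dots,J$ has probability $\Delta/h$, and color $0$ has probability $\kappa$.

**Definition 4.1 (The filter).** For a vertex $v$, form the tree of non-backtracking walks of color $0$ from $v$. Let $\Sigma_v$ be the sum of $\bar L$ over the subtrees at the offspring of its root, minus $\kappa\lambda\mathbb E_{\mathbf B}\bar L$. Define:

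- $F_0=\{v:\Sigma_v\ge h^{3/2-\eta/2}\}$;
- $F_i$, for $1\le i\le J$, as the set of vertices with at least $r$ edges of color $i$ to $F_{i-1}$;
- $U$ as the union of $F_J$ and the set of vertices with two distinct neighbors in $F_J$.

These sets can only grow when edges are added. Whether $v\in U$ is determined by the ball of radius $D+J+2$ around $v$.

We analyze the filter on the multigraph $H^*$ in which the edges of $T$ and $G$ are colored separately. Its color $0$ part has the law of $H_\kappa$. Let $H^-$ be $H^*$ without the edges of $\mathcal T_{n_J}$, and let $F_i^-$ and $U^-$ be the sets computed from $H^-$.

**Proposition 4.2.** *With high probability:*

1. *$U\subseteq[N]$, and $G$ has no edge inside $[N]$;*
2. *$[m]\subseteq U^-$;*
3. *at least $n_J/2$ vertices have their whole path to the root in $U^-$.*

*Proof.* For $I\subseteq[n]$, call $\|I\|=\sum_{v\in I}1/v$ the weight of $I$.

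*Color $0$.* On $\mathbf P_a$, the statistic $\Sigma$ is a shifted compound Poisson variable with jumps at most $X^{3+2\eta}\le h^{3/2-2\eta}$. Its mean is $\mu_a=\int_0^a\mathbb E_t\bar L\,dt$. By Proposition 2.3, its variance is at most $Ch^{3-2\eta}+h^{3/2-2\eta}\mu_a$, and
$$\mu_a\le C\ell h^{3/2-\eta}\quad\text{for }a\le t_1,\qquad \mu_{t_2}\ge cX^2\Delta=ch^{3/2}.$$
By Bernstein's inequality, each of the following holds with probability at least $1-e^{-ch^\eta}$: for $a\le t_1$, $\Sigma\le\frac12h^{3/2-\eta/2}$; and for $a=t_2$, $\Sigma\ge h^{3/2-\eta/2}$.

Apply Lemma 2.2 with $\Gamma=\{v\}$. For $v>N$, use $a=\kappa\log(n/v)\le t_1$. The omitted parent edge contributes at most $h^{3/2-2\eta}$ to $\Sigma_v$. For $v\le n_0$, use $a=t_2$. A successful exploration then uses no edge of $\mathcal T_{n_J}$. Thus $\mathbb P(v\in F_0)\le2h^{-10}$ in the first case, and $\mathbb P(v\notin F_0^-)\le2h^{-10}$ in the second. By Markov's inequality, w.h.p.,
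$$\|F_0\setminus[N]\|\le h^{-5},\qquad \|[n_0]\setminus F_0^-\|\le h^{-5}.$$

*Later colors.* Condition on the color of each vertex's parent edge and on all edges of colors less than $i$. This determines $F_{i-1}$ and $F_{i-1}^-$. Vertices whose parent edge has color $i$ still choose their parents independently and uniformly. Noise edges of color $i$ are independent, with probabilities at most $p$.

Put $y_i=\max(h^2\|F_i\setminus[N]\|,n^{-1/2})$. For $v>N$, count the edges of color $i$ from $v$ to $F_{i-1}$, other than its parent edge. This count is a sum of independent indicators, with mean at most
$$(2+\lambda)\|F_{i-1}\setminus[N]\|+pN\le y_{i-1}.$$
So $v\in F_i$ with conditional probability at most $y_{i-1}^{r-1}$. Starting from $y_0\le h^{-3}$, Markov's inequality gives $y_i\le\max(y_{i-1}^{r/2},n^{-1/2})$ w.h.p. As $(r/2)^{J-1}\ge h$, we get $y_{J-1}=n^{-1/2}$. A union bound then gives $F_J\subseteq[N]$.

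Since $N=n^{o(1)}$, w.h.p. $G$ has no edge inside $[N]$. A vertex outside $[N]$ has at most one tree neighbor in $[N]$. So the expected number of outside vertices with two neighbors in $[N]$ is $O(nN^2p^2+hN^2p)=o(1)$. This proves part 1.

Next suppose that $\|[n_{i-1}]\setminus F^-_{i-1}\|\le h^{-5}$. By Chebyshev's inequality, the vertices in $(n_i,n_{i-1}]$ whose parent edge has color $i$ have weight $(1+o(1))\Delta^2/h=(1+o(1))h^\varepsilon$ w.h.p. The same is then true of those among them that lie in $F_{i-1}^-$. By the Chernoff bound, each $v\le n_i$ has at least $r$ such children with conditional probability at least $1-e^{-ch^\varepsilon}$. Markov's inequality and induction give, w.h.p.,
$$\|[n_J]\setminus F_J^-\|\le h^{-5}.\tag{4.1}$$

*The early tree.* The tree $\mathcal T_{n_J}$ is independent of $H^-$. Condition on $H^-$ and assume (4.1). For $v\le m$, the number of children of $v$ in $F_J^-\cap(m,n_J]$ is a sum of independent indicators with mean at least $s/2$. It is less than two with probability at most $e^{-s/5}$. A union bound proves part 2.

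Finally, $\mathbb E|T_b\cap[n_J]|=n_J/b$ for $b\le n_J$. By (4.1), the expected number of vertices of $[n_J]$ whose path to the root leaves $F_J^-$ is at most $h^{-5}n_J$. This proves part 3. ∎

The colored graph actually observed is $H^*$ with the noise copy of each double edge removed. The maximum degree of $T$ is at most $h^2$ w.h.p. On that event, counting paths shows that a double edge lies within distance $D+J+2$ of $[N]$ with probability at most $N(2h^2)^{D+J+4}p=o(1)$. By monotonicity and part 1, the filter therefore returns the same set $U$ on both graphs w.h.p.

### 4.2 The largest component

Let $\mathbf C$ be the largest component of $H[U]$.

**Proposition 4.3.** *With high probability, $\mathbf C$ is a subtree of $T$ containing $[m]$. For each fixed $v$,*
$$\frac{|\mathbf C\cap T_v|}{|\mathbf C|}-\frac{|T_v|}n\to0\quad\text{in probability}.$$

*Proof.* Delete the edges of $\mathcal T_q$ from $\mathcal T_{N'}$, for any $q<N'$. By Pólya's urn, the sizes of the $q$ resulting pieces form a uniform composition of $N'$. So for integers $x<N'$, a given piece has more than $x$ vertices with probability at most
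$$\big(1-x/(N'-1)\big)^{q-1}.\tag{4.2}$$
Let $m'=\lfloor\sqrt m\rfloor$. For $N'=N$ and $q\in\{m',m\}$, all pieces have size at most $hN/q=o(n_J)$ w.h.p.

By Proposition 4.2, $H[U]=T[U]$, and the component of the root contains $[m]$ and has at least $n_J/2$ vertices. Every other component lies within one piece for $q=m$. So the component of the root is $\mathbf C$.

Let $U'$ be computed from $H^*$ without the edges of $\mathcal T_{m'}$. Then $U^-\subseteq U'\subseteq U$. Let $\mathbf C'$ be the component of the root in $T[U']$.

The vertices of $U\setminus U'$ have labels larger than $m$ and lie within distance $D+J+2$ of $[m']$. All degrees of $H^*$ are at most $h^2$ w.h.p., so there are at most $m'S$ such vertices. Every vertex of $\mathbf C\setminus\mathbf C'$ lies in $T_w\cap[N]$ for some $w\in U\setminus U'$. Hence
$$|\mathbf C\setminus\mathbf C'|\le m'S\,hN/m=o(n_J),$$
and it suffices to treat $\mathbf C'$.

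For $i\le m'$, consider the component of $i$ after the edges of $\mathcal T_{m'}$ are deleted from $T$. Let $Y_i$ count its vertices whose path to $i$ lies in $U'$. The law of $H^*$ without these edges is invariant under permutations of $[m']$. So $(Y_i)$ is exchangeable, and it is independent of $\mathcal T_{m'}$. With high probability,
$$|\mathbf C'|=\sum_iY_i\ge n_J/2,\qquad \max_iY_i=o(n_J),\qquad |\mathbf C'\cap T_v|=\sum_{i\in T_v\cap[m']}Y_i.$$

Condition on $\mathcal T_{m'}$ and on the multiset of the $Y_i$. The last sum is then a sample without replacement. After division by $\sum_iY_i$, it has mean $|T_v\cap[m']|/m'$ and variance at most $\max_iY_i/\sum_iY_i=o(1)$. In the growing tree, $|T_v\cap[m']|/m'$ and $|T_v|/n$ have the same almost sure limit, by Pólya's urn. ∎

### 4.3 Finding the root inside the largest component

*Proof of Theorem 1.3.* For a tree $\mathbf t$ and a vertex $v$, root $\mathbf t$ at $v$, and let $\varphi_{\mathbf t}(v)$ be the product of the subtree sizes of all other vertices. The algorithm outputs the $K$ vertices of $\mathbf C$ with the smallest values of $\varphi_{\mathbf C}$.

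For $\mathbf t\in\{\mathbf C,T\}$, let $x_w=|\mathbf t\cap T_w|/|\mathbf t|$ and
$$\psi_{\mathbf t}(v)=\frac{\varphi_{\mathbf t}(1)}{\varphi_{\mathbf t}(v)}=\prod_w\frac{x_w}{1-x_w}.$$
The product is over the vertices $w\ne1$ on the path from $1$ to $v$. Put $\psi_{\mathbf C}=0$ outside $\mathbf C$. We claim that
$$\sup_v|\psi_{\mathbf C}(v)-\psi_T(v)|\to0\quad\text{in probability}.\tag{4.3}$$

For fixed $v$, the convergence follows from Proposition 4.3, because $|T_w|/n$ has a Beta limit in $(0,1)$ for each $w\ge2$.

To handle large $v$, let $b_q(\mathbf t)$ be the largest fraction of $\mathbf t$ in one piece after deleting the edges of $\mathcal T_q$. By (4.2) and Proposition 4.3, $b_q(\mathbf t)\to0$ in probability for both trees, as $n\to\infty$ and then $q\to\infty$. If $b_q(\mathbf t)\le1/2$, every factor with $w>q$ is at most $2b_q(\mathbf t)\le1$. Therefore
$$\sup_{v>q}\psi_{\mathbf t}(v)\le2b_q(\mathbf t)\max_{u\le q}\psi_{\mathbf t}(u).$$
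This inequality shows first that $\sup_v\psi_{\mathbf t}(v)$ is tight. It then shows that $\sup_{v>q}\psi_{\mathbf t}(v)\to0$ in the same double limit. This proves (4.3).

The number of histories with tree $T$ and root $v$ is $(n-1)!/\varphi_T(v)$. So, given the relabeled tree, the noise and the colors, the root equals $v$ with probability $\psi_T(v)/\sum_u\psi_T(u)$. The expected sum of the $K$ largest of these probabilities is $P_n(K,0)$.

Our set maximizes the sum of $\psi_{\mathbf C}$, and $\sum_u\psi_T(u)\ge1$. Its conditional success probability is therefore within $2K\sup_v|\psi_{\mathbf C}(v)-\psi_T(v)|$ of the best possible. By (4.3) and bounded convergence, $P_n(K,\lambda)\ge P_n(K,0)-o(1)$. Monotonicity gives $P_n(K,\lambda)\le P_n(K,0)$. ∎

## 5 A discussion of the critical window

Theorems 1.2 and 1.3 determine the exponent $3/2$. They do not determine the factor $(\log n)^{o(1)}$ in the second term, and they do not say whether the change from almost linear to bounded confidence sets takes place in a much narrower window. Near this scale the error term $(X^\theta/h)^\eta$ in Proposition 2.3 stops being small, so a finer analysis of the local statistic would be needed.

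We have also not optimized the power of $\log n$ in the size bound of Theorem 1.2. It would be interesting to find the exact order of the smallest confidence set at $\lambda=\frac12\log^2n$.
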